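# Data-driven Error Estimation without Data Splitting: An Oracle Inequality and the Exact Price of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnamurthy, Lyubarskaja, Brunskill and Athey bound the maximum error of a class of estimates by setting aside a holdout sample, which costs them a factor of two. For means of bounded functions, we remove both the split and this factor. Our bound is valid for every class, distribution and sample size. It is at most a quantile of the true full-sample maximum error, with leading constant one, plus a fast-rate remainder computed from the data. No valid procedure has a remainder of smaller order. We also find the best purely multiplicative guarantee: with $n$ estimation samples and $m$ holdout samples, it is $\max\{2,\,4n/(n+m)\}$.

## 1 Introduction

Suppose that $\hat\theta_h$ estimates $\theta_h$ for each $h$ in a class $\mathcal H$. The error estimation problem of Krishnamurthy et al. (2024), henceforth KLBA, asks for a statistic that exceeds the largest error with probability $1-\delta$, without a prior bound on the complexity of $\mathcal H$.

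**Example 1: Many means.** If the $\theta_h$ are averages of many correlated outcomes, such a statistic gives simultaneous confidence intervals.

**Example 2: Risk of a fitted model.** If the $\theta_h$ are risks, it bounds the generalization gap of whichever model is selected.

The main theorem of KLBA (their Theorem 2.2) maximizes pointwise confidence bounds computed on a holdout sample. It guarantees coverage for the estimates formed from the other part of the data. Their Remark 3.2 observes that the intervals are about twice as wide as ideal ones, and they list the split as their first limitation.

No function of the pointwise bounds alone can do better, since the errors themselves qualify as pointwise bounds. An improvement must use the sampling structure. We work with sample means of bounded functions of i.i.d. data, which covers both examples, and ask how close a valid bound can come to the actual error.

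**Contributions.**

(i) **An oracle inequality with constant one** (Theorem 2.1). All observations are used for estimation. The bound has finite-sample coverage, and it exceeds an oracle quantile by at most a multiple of an observable quantity $\hat\Gamma$, plus a confidence term of order $1/n$. For finite classes $\hat\Gamma\le\log|\mathcal H|/n$, and infinite classes need no entropy assumption.

(ii) **The cost of the holdout** (Corollary 3.1). For every class, the expected KLBA discrepancy is twice the expected full-sample error, up to a remainder of the same order.

(iii) **Optimality of the remainder** (Corollary 4.2). Every valid procedure pays a remainder of this order on some problem, even where the error is much larger than the remainder.

(iv) **The exact multiplicative price** (Theorem 4.3). Without the remainder, the best constant is $\max\{2,4n/(n+m)\}$. Changing the estimator does not lower it.

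### 1.1 Related Work

**Rademacher and maximum discrepancy penalties** (Bartlett et al., 2002) hold for arbitrary bounded classes and carry the factor two of symmetrization. **Non-asymptotic resampling bounds** were developed by Arlot et al. (2010) and by Maillard and Saumard (2026). The form of our bound, an empirically centered sign-flip quantile plus a remainder, is due to Arlot et al., who prove its validity for symmetrically distributed observations. Kashlak (2016) trades the factor two for a Wasserstein measure of asymmetry. We assume nothing about symmetry of the distribution.

**Gaussian and bootstrap approximations** for maxima (Chernozhukov et al., 2013) now reach optimal or nearly optimal rates for general correlation structures (Chernozhukov et al., 2026; Lopes and Masini, 2026; He and Cheng, 2026). They are the closest work on the upper-bound side. They bound an approximation error in terms of the number of coordinates. Our aim is guaranteed coverage for arbitrary infinite classes, with a remainder that is observable and optimal among all procedures.

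One step of our proof, Lemma A.1, belongs to this line of work, and we do not count it as a contribution. It uses Lindeberg replacement for a soft maximum (Chatterjee, 2005) and an implicit entropy correction, a device that appears in He and Cheng (2026). Expected maxima are also compared in Chernozhukov et al. (2026). We prove in full the version that we need.

Our remainder is built from **local Rademacher complexities** (Bartlett et al., 2005; Koltchinskii, 2006). Here they measure the error of symmetrization itself.

**Impossibility results** of Gastpar et al. (2023) show that bounds on the generalization gap of a learning algorithm cannot be uniformly tight. Our lower bounds concern the maximum error over a class, which can be estimated within a constant factor, and they identify that factor.

## 2 Error Estimation Theory

### 2.1 Problem Setup

Let $S=(X_1,\dots,X_n)$ be i.i.d. from $P$, with empirical measure $P_n$. Let $\mathcal H$ be a countable class of measurable functions with values in $[0,1]$. Each $h$ has an **estimand** $\theta_h=Ph$, an **estimate** $\hat\theta_h=P_nh$ and an **error** $e_h=\theta_h-\hat\theta_h$. Put
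$$M=\sup_{h\in\mathcal H}e_h .$$
We call $\mathcal H$ *symmetric* if it is closed under $h\mapsto1-h$. In that case $M=\sup_h|e_h|$. A statistic $\xi$ is *valid* if $\Pr(M\le\xi)\ge1-\delta$ for every $P$. The letter $C$ denotes universal constants.

For a random variable $W$, let $q_W(t)=\inf\{u:\Pr(W>u)\le t\}$. Write $q=q_M$, so that $q(\delta)$ is the best constant bound available to an oracle who knows $P$.

Let $\sigma_1,\dots,\sigma_n$ be independent fair signs. Define
$$M^*=\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_i\big(\hat\theta_h-h(X_i)\big),$$
and let $\hat q$ be its quantile function conditional on $S$.

Let $\|\cdot\|_n$ be the $L^2(P_n)$ norm. Let $\hat N(\rho)$ be the least size of a $\rho$-net of $\mathcal H$ in this norm, with centers in $\mathcal H$. Set
$$\hat\omega(\rho)=\mathbb E_\sigma\sup_{\|h-h'\|_n\le\rho}\frac1n\sum_i\sigma_i(h-h')(X_i),\qquad
\hat\Gamma=\inf_{\rho\in\mathbb Q_{>0}}\Big\{\rho^2+\hat\omega(\rho)+\frac{\log\hat N(\rho)}n\Big\}.$$
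Both $\hat q$ and $\hat\Gamma$ depend only on the observed values $h(X_i)$.

The population versions $N(\rho)$ and $\omega(\rho)$ use the $L^2(P)$ norm, and $\omega$ also averages over $S$. We put $\Gamma=\inf_{\rho>0}\{\rho^2+\omega(\rho)+n^{-1}\log N(\rho)\}$.

### 2.2 Main Result: Error Estimation with Constant One

**Theorem 2.1 (Oracle Inequality for the Max Error).** *There is a universal constant $C_0$ with the following property. For $\delta\in(0,1)$ and $\varepsilon\in(0,1/2]$, let*
$$\hat\Delta=\frac{C_0}{\varepsilon}\Big(\hat\Gamma+\frac{\log(1/(\varepsilon\delta))}{n}\Big),\qquad
\hat\xi=\hat q\big((1-\varepsilon/2)\delta\big)+\hat\Delta .$$
*Then, for every $\mathcal H$, $P$ and $n$:*

*(a) $\Pr(M\le\hat\xi)\ge1-\delta$.*

*(b) With probability at least $1-\varepsilon\delta$,*
$$\hat\xi\;\le\;q\big((1-\varepsilon)\delta\big)+2\hat\Delta\;\le\;q\big((1-\varepsilon)\delta\big)+\frac C\varepsilon\Big(\Gamma+\frac{\log(1/(\varepsilon\delta))}n\Big).$$

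The user therefore sees both a bound and a certificate, $2\hat\Delta$, of its distance from the oracle.

**Remark 2.2 (Using maximizations only).** Part (a) and the first inequality in (b) remain true when $\hat\Gamma$ is replaced by a larger statistic. This allows covering numbers to be avoided. Define $\hat\omega_g$ like $\hat\omega$, with Gaussian multipliers. By Sudakov's inequality, an $r$-separated subset of a ball of radius $2r$ has log-size at most $Cn\,\hat\omega_g(2r)^2/r^2$. Since $\hat N(1)=1$,
$$\frac{\log\hat N(\rho)}n\le C\sum_{j\ge0:\;2^j\rho<1}\Big(\frac{\hat\omega_g(2^{j+1}\rho)}{2^j\rho}\Big)^2 .$$

### 2.3 Localizing to a Finite Class

Fix $\rho$ with $\rho^2+\omega(\rho)+L/n\le\Gamma+1/n$, where $L=\log N(\rho)$. Let $\mathcal H_0$ be a corresponding net. It is deterministic and is used only in the analysis. Put
$$M_0=\max_{h\in\mathcal H_0}e_h,\qquad M_1=\max_{h\in\mathcal H_0}\frac1n\sum_i\sigma_i\big(\theta_h-h(X_i)\big).$$

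**Lemma 2.3 (Localization).** *Let $x\ge1$ and $B=\Gamma+x/n$. Each of the following holds with probability at least $1-e^{-x}$.*

*(i) $|M-M_0|+|M^*-M_1|\le CB$.*

*(ii) $\Gamma\le C(\hat\Gamma+x/n)$ and $\hat\Gamma\le CB$.*

We compare quantiles through their integrals, which avoids any need for anti-concentration. For bounded $W$, the standard formulas for conditional value-at-risk (Rockafellar and Uryasev, 2002) read
$$A_W(t):=\int_0^tq_W(s)\,ds=\min_u\{tu+\mathbb E(W-u)_+\}=\max\{\mathbb E[\zeta W]:0\le\zeta\le1,\ \mathbb E\zeta=t\}.\tag{1}$$
Since $q_W$ is nonincreasing,
$$q_W(t+a)\le\frac{A_W(t+a)-A_W(t)}a\le q_W(t).\tag{2}$$

**Lemma 2.4 (Tail Integrals).** *Let $t,\eta\in(0,1)$. Let $\hat A(t)$ be $A_{M_1}(t)$ computed conditionally on $S$, and let $\bar A(t)$ be a median of $\hat A(t)$.*

*(i) $|A_{M_0}(t)-A_{M_1}(t)|\le Ct\,(L+\log(2/t))/n$.*

*(ii) With probability at least $1-\eta$, $\;|\hat A(t)-\bar A(t)|\le Ct\,(L+\log(4/(t\eta)))/n$.*

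Both lemmas are proved in Appendix B.

*Proof of Theorem 2.1.* Put $a=\varepsilon\delta/32$, $x=2\log(1/a)$, $B=\Gamma+x/n$ and $\Delta=C_1B/\varepsilon$, where $C_1$ is a large universal constant.

Call two possibly random quantile functions $q',q''$ *close* if, for each $t\in[\delta/2,\delta-2a]$, each of the inequalities
$$q'(t+2a)\le q''(t)+\Delta,\qquad q''(t+2a)\le q'(t)+\Delta$$
holds with probability at least $1-a$. Let $\hat q_1$ be the quantile function of $M_1$ given $S$. We show that neighbors in the list $q,\ q_{M_0},\ q_{M_1},\ \hat q_1,\ \hat q$ are close.

*First pair.* By Lemma 2.3(i), $\Pr(|M-M_0|>\Delta)\le a$, which suffices.

*Second pair.* By Lemma 2.4(i), the difference quotients in (2) for $M_0$ and $M_1$ differ by at most $C\delta B/a\le\Delta$.

*Third pair.* Let $c_t=(\bar A(t+a)-\bar A(t))/a$, which is deterministic. By Lemma 2.4(ii) and (2), with probability at least $1-a$,
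$$\hat q_1(t+a)-\Delta/2\le c_t\le\hat q_1(t)+\Delta/2.\tag{3}$$
Averaging over $S$ gives
$$\Pr(M_1>c_t+\Delta/2)\le t+2a,\qquad \Pr(M_1\ge c_t-\Delta/2)\ge t(1-a)>t-a .$$
Hence $q_{M_1}(t+2a)\le c_t+\Delta/2$ and $q_{M_1}(t-a)\ge c_t-\Delta/2$. On the event (3), it follows that
$$q_{M_1}(t+2a)\le\hat q_1(t)+\Delta,\qquad \hat q_1(t+a)\le q_{M_1}(t-a)+\Delta .$$
Use the second inequality with $t+a$ in place of $t$.

*Fourth pair.* By Lemma 2.3(i), $\Pr(|M^*-M_1|>\Delta)\le a^2$. By Markov's inequality, the conditional probability of this event given $S$ is at most $a$, except with probability $a$.

Now chain the four comparisons, starting from $t_0=(1-\varepsilon/2)\delta=\delta-16a$. Each of
$$q(\delta-8a)\le\hat q(t_0)+4\Delta,\qquad \hat q(t_0)\le q(\delta-24a)+4\Delta\tag{4}$$
fails with probability at most $4a$. By Lemma 2.3(ii), if $C_0$ is large enough, then $4\Delta\le\hat\Delta\le CB/\varepsilon$ except with probability $a$.

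The first inequality in (4) gives $\Pr(M>\hat\xi)\le(\delta-8a)+5a<\delta$, which is (a). The second gives (b), because $\delta-24a\ge(1-\varepsilon)\delta$ and $5a\le\varepsilon\delta$. ∎

## 3 Error Estimation Examples

### 3.1 The Cost of the Holdout

Let $n$ be even and split $S$ into halves, with sample means $\hat\theta_{\mathrm{def},h}$ and $\hat\theta_{\mathrm{err},h}$. With Hoeffding's inequality as the pointwise bound, the theorem of KLBA returns $D+\sqrt{\log(1/\delta)/n}$, where
$$D=\sup_h\big(\hat\theta_{\mathrm{err},h}-\hat\theta_{\mathrm{def},h}\big).$$

**Corollary 3.1.** *For every $\mathcal H$ and $P$, $\;|\mathbb EM-\tfrac12\mathbb ED|\le250\,\Gamma$. With probability at least $1-\delta$,*
$$|M-\tfrac12D|\le250\,\Gamma+\sqrt{2\log(2/\delta)/n}.$$

*Proof.* We have $D/2=\sup_hn^{-1}\sum_is_i(\theta_h-h(X_i))$, where $s_i=1$ on the defining half and $s_i=-1$ on the other. By symmetrization, restricting to a $\rho$-net in $L^2(P)$ lowers each of $\mathbb EM$ and $\mathbb ED/2$ by at most $2\omega(\rho)$. On the net, the two expectations differ by at most $250\log N(\rho)/n$, by Lemma A.1. Take the infimum over $\rho$.

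The second claim is McDiarmid's inequality, since one observation changes $M-D/2$ by at most $2/n$. ∎

Fix $\delta$ and consider problems with $\Gamma+n^{-1/2}=o(\mathbb EM)$. The holdout bound is then $(2+o_P(1))M$. In contrast, $\hat\xi\le(1+o_P(1))M$ when $\varepsilon\to0$ slowly, because McDiarmid's inequality gives $q(t)\le\mathbb EM+\sqrt{\log(1/t)/(2n)}$.

### 3.2 Confidence Intervals for Multiple Means

For a symmetric class, the intervals $\hat\theta_h\pm\hat\xi$ cover simultaneously. If $\mathcal H$ is finite, letting $\rho\to0$ gives $\hat\Gamma,\Gamma\le\log|\mathcal H|/n$. With $\varepsilon=1/2$, Theorem 2.1(b) becomes
$$\hat\xi\le q(\delta/2)+\frac{C\log(2|\mathcal H|/\delta)}n ,$$
whatever the variances and correlations. For $e^k$ independent fair coins with $k\le n$, we have $\mathbb EM\asymp\sqrt{k/n}$. The remainder is then negligible throughout the range $k=o(n)$.

### 3.3 Supervised Learning

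Let $\mathcal H$ be a class of losses. Then $\hat\xi$ bounds the generalization gap of any model trained on all of $S$.

- For binary losses of VC dimension $1\le v\le n$, Sauer's lemma gives $\hat\Gamma\le v\log(en/v)/n$. The worst-case error has order $\sqrt{v/n}$.
- If $\log\hat N(\rho)\le\rho^{-p}$ with $p<2$, Dudley's bound gives $\hat\omega(\rho)\le C_p\rho^{1-p/2}/\sqrt n$. Hence $\hat\Gamma\le C_p'\,n^{-2/(2+p)}=o(n^{-1/2})$.

Neither $v$ nor $p$ is an input to the procedure.

## 4 Limits of Error Estimation

We now grant the procedure $m$ further observations, while $M$ remains the error of the first $n$. In the lower bounds, $\mathcal H$ consists of the coordinate maps on $[0,1]^d$ and their complements. The class is thus symmetric and completely known. Procedures may be randomized. For $r\ge0$, put
$$\kappa=\max\{2,\ 4/(1+r)\}.$$

The next theorem attaches to any base problem a component whose error no valid procedure can resolve.

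**Theorem 4.1 (Hidden Errors).** *For $r\ge0$ and $\beta\in(0,1/8)$ there is $K$ with the following property. Let $K\le k\le n$ and $m\le rn$, and let $P'$ be a distribution on $[0,1]^{d'}$. There is $d\le d'e^{Kk}$ such that every valid $\xi$ on $[0,1]^d$ admits a distribution $P$ under which*
$$M=\tfrac12M'+\tfrac14M''.$$
*Here $M'$ is the maximum error of an $n$-sample from $P'$, $M''\ge0$, and*
$$\Pr\Big(M''\le\big(\tfrac1\kappa+\beta\big)\tfrac kn\Big)\ge1-\beta,\qquad
\Pr\Big(\xi\ge\tfrac12M'+\tfrac14(1-\beta)\tfrac kn\Big)\ge1-\delta-\beta .$$
*If $P'$ is a point mass, the same holds for procedures that report their own estimates $\tilde\theta_h$ and guarantee $\Pr(\max_h|\tilde\theta_h-\theta_h|\le\xi)\ge1-\delta$.*

*Proof.* **Step 1: a latent sample.** Put $\gamma=\beta/3$, $t=(1+r)(1+\gamma)k$ and $\ell=K_0k$. The integer $K_0$ is large, and in particular $t\le\gamma\ell$.

With probability $k/n$, let $Z$ be uniform on a circle of $\ell$ sites. Otherwise let $Z$ be an extra site, at which all functions below vanish. Draw $Z_1,\dots,Z_{n+m}$, and let $R$ be the set of circle sites that they visit. In Steps 1 and 2, $P$ and $P_n$ refer to $Z$. Arcs include the empty set and the whole circle.

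Let $\mathcal W$ be the event that:

- $|R|\le t$;
- at most $\gamma k$ pairs among $Z_1,\dots,Z_n$ coincide on the circle;
- $|(P-P_n)(I)|\le\gamma k/n$ for every arc $I$.

The number of draws on the circle has mean and variance at most $(1+r)k$. The expected number of coinciding pairs is at most $k/(2K_0)$. Symmetrization, followed by Doob's inequality along the circle, gives $\mathbb E\max_I|(P-P_n)(I)|\le C\sqrt k/n$. Hence $\Pr(\mathcal W)\ge1-\gamma$ when $K_0$ and $k$ are large.

**Step 2: a class that shatters the sample and has small error.** We construct a deterministic $\mathcal C\subseteq\{0,\frac12,1\}^\ell$ with two properties on $\mathcal W$. Every binary pattern on $R$ is the restriction of a member of $\mathcal C$, and
$$\max_{v\in\mathcal C}|(P-P_n)v|\le(1/\kappa+\beta)\,k/n.\tag{5}$$

If $r\le1$, take the indicators of all sets obtained from an arc by adding at most $t/4$ sites and removing at most $t/4$ sites.

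Let $A\subseteq R$ have $j$ elements, with $0<j<|R|$; the other cases are immediate. The $|R|$ cyclic runs of $j$ consecutive points of $R$ meet $A$ in $j^2/|R|$ points on average. So some arc $I$ satisfies
$$|A\setminus I|=|(I\cap R)\setminus A|\le j-j^2/|R|\le t/4 .$$
Thus the pattern $A$ is realized.

A set of at most $t/4$ sites has $P$-mass at most $\gamma k/(4n)$ and $P_n$-mass at most $(t/4+\gamma k)/n$. Added and removed sites contribute with opposite signs. Therefore
$$n|(P-P_n)v|\le\gamma k+\gamma k/4+t/4+\gamma k\le\big(\tfrac{1+r}4+3\gamma\big)k,$$
which is (5).

If $r>1$, take the functions that equal $\frac12$ on all but at most $t$ sites of the circle. They realize every pattern on $R$. Subtracting half the indicator of the circle gives
$$n|(P-P_n)v|\le\gamma k/2+\gamma k/2+(1+\gamma)k/2,$$
which again implies (5).

**Step 3: two priors.** Put $N=2^{7\ell}$ and $\alpha=2^{-5\ell}$. Draw independent functions $u_1,\dots,u_N$. Each is a fair sign times a function $v$, chosen as follows.

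- Under prior 0, $v$ is uniform on $\mathcal C$.
- Under prior 1, $v$ is uniform on $\mathcal C$ with probability $1-\alpha$, and uniform on $\{0,1\}^\ell$ otherwise.

Given these functions, take $X'\sim P'$ independent of $Z$. One observation has the $d=2Nd'$ coordinates
$$\tfrac12X'_b+\tfrac14\pm\tfrac14u_j(Z),\qquad b\le d',\ j\le N .$$
Then $M=\frac12M'+\frac14M''$, where $M''=\max_j|(P-P_n)u_j|$. By (5), the first probability bound holds for every distribution in the support of prior 0.

Condition on all the $X_i'$ and $Z_i$, and suppose that $\mathcal W$ holds. The data depend on the $u_j$ only through their restrictions to $R$. Under prior 0, each signed binary pattern has probability at least $3^{-\ell}/2\ge4^{-\ell}$. The $\chi^2$-divergence of the law of one restriction under prior 1 from its law under prior 0 is therefore at most $\alpha^24^\ell$.

The Kullback–Leibler divergence for all $N$ restrictions is then at most $N\alpha^24^\ell=2^{-\ell}$. By Pinsker's inequality, the total variation distance is at most $2^{-\ell/2}$.

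**Step 4: validity forces a large bound.** Let $v^*$ be the indicator of the unvisited sites of the circle. On $\mathcal W$, we have $P_nv^*=0$ and $Pv^*\ge(1-\gamma)k/n$. Under prior 1, some $u_j$ equals $\pm v^*$, except with probability $(1-\alpha2^{-\ell})^N\le\exp(-2^\ell)$.

By validity, the event
$$\mathcal W\cap\big\{\xi\ge\tfrac12M'+\tfrac14(1-\beta)\tfrac kn\big\}$$
has probability at least $1-\delta-\gamma-\exp(-2^\ell)$ under prior 1. By Step 3, its probability under prior 0 is at least $1-\delta-\beta$ for large $k$. The same is then true under some distribution in the support of prior 0.

For the last assertion, let $T$ be the number of $u_j$ equal to $\pm v^*$. The signs of these functions are fair and independent, and they do not affect the data. For each of them, at least one sign puts the corresponding mean at distance at least $Pv^*/4$ from the reported estimate. Hence $\max_h|\tilde\theta_h-\theta_h|\ge Pv^*/4$ under prior 1, except with probability $\mathbb E2^{-T}\le\exp(-2^{\ell-1})$. The rest of the argument is unchanged. ∎

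**Corollary 4.2 (The Remainder Is Necessary).** *In Theorem 4.1, suppose $\log d'\le k$. Then, under $P$, with probability at least $1-\delta-2\beta$,*
$$\xi-M\ \ge\ \frac k{16n}\ \ge\ \frac{\Gamma}{16(K+2)} .$$

*Proof.* We have $1-1/\kappa-2\beta\ge1/4$ and $\Gamma\le\log(2d)/n\le(K+2)k/n$. ∎

Taking $P'$ to consist of $\lfloor e^k\rfloor$ suitably scaled fair coins gives $\mathbb EM$ any order between $k/n$ and $\sqrt{k/n}$. The remainder in Theorem 2.1 is thus unavoidable even where it is of second order.

**Theorem 4.3 (Exact Multiplicative Price).** *Fix $r\ge0$ and $\delta\in(0,1/2)$, and let $m=\lfloor rn\rfloor$.*

*(a) Some valid bound satisfies $\xi\le\kappa M+C\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$, for every symmetric class and every $P$.*

*(b) Let $0\le\kappa'<\kappa$ and $\eta>0$. There is $c>0$ such that, for all large $n$ and a suitable $d$, every valid bound on $[0,1]^d$ has*
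$$\Pr(\xi\ge\kappa'M+c)\ge1-\delta-\eta$$
*under some $P$. This includes procedures that report their own estimates.*

*Proof.* Part (a) is the classical discrepancy argument (Bartlett et al., 2002), applied to the pooled data. We may assume $n\ge4$. Let $D$ be the discrepancy between two disjoint blocks of size $n'=\min\{n,\lfloor(n+m)/2\rfloor\}$, and let $w_j$ be the expected maximum error with $j$ observations.

By Jensen's inequality, $w_j$ is nonincreasing, $jw_j$ is nondecreasing, and $w_{n'}\le\mathbb ED$. For a symmetric class, therefore,
$$w_n\le\mathbb ED\le2w_{n'}\le\frac{2n}{n'}\,w_n\le\Big(\kappa+\frac Cn\Big)w_n .$$
Take $\xi=D+C\sqrt{\log(1/\delta)/n}$, and apply McDiarmid's inequality to $M$ and $D$.

For (b), apply Theorem 4.1 with $P'$ a point mass and $k=n$. Choose $\beta\le\eta/2$ so small that $\kappa'(1/\kappa+\beta)<1-\beta$. ∎

## 5 Conclusion

For bounded means, the cost of validity is now determined. On symmetric classes and with no holdout, take the smaller of the bounds in Theorems 2.1 and 4.3(a), each at level $\delta/2$. For $\delta<1/2$, the result is valid, and with probability at least $1-\delta$ it exceeds the actual error by at most
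$$\min\{3M,\ C\Gamma\}+C\sqrt{\log(1/\delta)/n}.$$
Neither the constant $3$ nor the order of the term $\Gamma$ can be improved.

**Limitations:** We require bounded functions of i.i.d. data, so the adaptively collected data that KLBA also treat are not covered. The universal constants are large, and the dependence on $\varepsilon$ has not been optimized. The lower bounds are minimax statements, and particular classes may admit smaller remainders. As in KLBA, the suprema must be computed or bounded from above.

## Appendix A: Symmetrization for Finite Classes

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be independent centered random vectors in $[-1,1]^N$. Let $s_1,\dots,s_n$ be signs, either deterministic or independent of the $Y_i$. Put $V=\sum_iY_i$ and $V^s=\sum_is_iY_i$. For every $x\in\mathbb R^N$ and every positive probability vector $\pi$,*
$$\mathbb E\max_k(x_k+V_k)\le\mathbb E\max_k\big(x_k+V^s_k+250\log(1/\pi_k)\big).$$
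*The same holds with $V$ and $V^s$ exchanged.*

*Proof.* Condition on the signs. Let $G=\sum_ig_iY_i$, where $g,g_1,\dots,g_n$ are independent standard normals. The law of $G$ is unchanged when $Y_i$ is replaced by $s_iY_i$. It therefore suffices to prove both inequalities between $V$ and $G$, with constant $125$.

**Step 1: a corrected soft maximum.** Let $\tau=100$ and $\lambda\in\{25,-25\}$. For a centered, possibly degenerate Gaussian vector $G'$, put
$$F(z)=\tau\,\mathbb E\log\sum_ke^{(z_k+G'_k)/\tau}.$$
Then $p:=\nabla F=\mathbb Ew$, where $w$ is the vector of softmax weights. Each $w_k$ is log-concave in $z+G'$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so each $p_k$ is log-concave.

The Jacobian of $\log p$ is $(I-\Pi)/\tau$, where $\Pi_{kj}=\mathbb E[w_kw_j]/p_k$. The matrix $\Pi$ is stochastic with invariant law $p$. Thus $I-\Pi$ has norm at most $2$, both in the maximum norm and in $L^1(p)$.

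The map $\ell\mapsto\log p(x-\lambda\ell)$ is consequently a $\frac12$-contraction. Its fixed point $\ell(x)$ is smooth, by the implicit function theorem. Define
$$\nu(x)=e^{\ell(x)},\qquad U(x)=F(x-\lambda\ell(x)).$$
The vector $\nu$ is a probability vector, so $\sum_k\nu_k\nabla\ell_k=0$ and $\nabla U=\nu$.

Write $H^2(\nu,\mu)=\sum_k(\sqrt{\nu_k}-\sqrt{\mu_k})^2$. For every positive probability vector $\mu$,
$$\lambda^{-1}\big[F(x-\lambda\log\mu)-U(x)\big]\ge H^2(\nu(x),\mu).\tag{6}$$
Indeed, if $\lambda=25$, convexity bounds the bracket below by $\lambda\,\mathrm{KL}(\nu\|\mu)\ge\lambda H^2$. If $\lambda=-25$, Jensen's inequality bounds it above by
$$\tau\log\sum_k\nu_k^{3/4}\mu_k^{1/4}\le\tau\Big(\sum_k\frac{\nu_k+\sqrt{\nu_k\mu_k}}2-1\Big)=-25H^2 .$$

**Step 2: the cost of one replacement.** Fix $y\in[-1,1]^N$ and let $\varphi(s)=U(x+sy)$. Regard $\ell$ and $\nu$ as functions of $s$ along this line. Put $J=\sum_k\nu_k(\ell_k')^2$ and $J_0=J(0)$. Differentiating the fixed-point equation gives
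$$\ell'=\tau^{-1}(I-\Pi)(y-\lambda\ell'),\qquad \ell''=-Q-\tfrac\lambda\tau(I-\Pi)\ell'' .$$
Here $Q_k\ge0$ is minus the second derivative of $\log p_k$ in the direction $y-\lambda\ell'$.

The first equation gives $\|\ell'\|_\infty\le1/25$. Differentiating $\sum_k\nu_k=1$ twice gives $\sum_k\nu_k\ell_k''=-J$. Averaging the second equation against $\nu$ then gives $\sum_k\nu_kQ_k=J$. Taking $L^1(\nu)$ norms in that equation yields $\sum_k\nu_k|\ell''_k|\le2J$. Hence
$$\sum_k|\nu_k''|\le3J,\qquad |J'|=\Big|\sum_k\nu_k\big((\ell_k')^3+2\ell_k'\ell_k''\big)\Big|\le J/5 .$$
It follows that $|\varphi'''(s)|\le\sum_k|\nu''_k(s)|\le3J_0e^{|s|/5}$. Since $\mathbb E|g|^3e^{|g|/5}<2.4$, Taylor's formula gives
$$|\varphi(1)-\varphi'(0)-\mathbb E\varphi(g)|\le\tfrac12J_0\big(e^{1/5}+\mathbb E|g|^3e^{|g|/5}\big)\le2J_0.\tag{7}$$

**Step 3: the correction pays this cost.** Let $\psi(s)=\langle\nu(s),\ell'(0)\rangle$. Then $\psi'(0)=J_0$, and $|\psi''|\le\frac3{25}e^{2/5}J_0\le J_0/5$ on $[-2,2]$. So $\psi(s)-\psi(-s)\ge1.6\,sJ_0$ for $0\le s\le2$.

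On the same range, $\nu_k(\pm s)\le e^{2/25}\nu_k(0)$. By Cauchy–Schwarz,
$$\big(\psi(s)-\psi(-s)\big)^2\le4e^{2/25}J_0\,H^2(\nu(s),\nu(-s)).$$
Thus $H^2(\nu(s),\nu(-s))\ge s^2J_0/2$. By the triangle inequality for $H$, every $\mu$ satisfies
$$\mathbb EH^2(\nu(g),\mu)\ge\tfrac14\mathbb EH^2(\nu(g),\nu(-g))\ge\tfrac18J_0\,\mathbb E[g^2;|g|\le2]\ge0.09\,J_0 .$$
Apply (6) at $x+gy$, average over $g$, and use (7). As $2/|\lambda|=0.08$,
$$\lambda^{-1}\big[\mathbb EF(x+gy-\lambda\log\mu)-U(x+y)+\langle\nu(x),y\rangle\big]\ge0.\tag{8}$$

**Step 4: telescoping.** Conditionally on the $Y_i$, define $F_j,U_j,\nu_j$ from $G'=\sum_{i>j}g_iY_i$. Put $x^j=x+\sum_{i\le j}Y_i$. Since $F_{j-1}(z)=\mathbb E_gF_j(z+gY_j)$, inequality (8) with $\mu=\nu_{j-1}(x^{j-1})$ reads
$$\lambda^{-1}\big[U_{j-1}(x^{j-1})-U_j(x^j)+\langle\nu_j(x^{j-1}),Y_j\rangle\big]\ge0 .$$
The vector $\nu_j(x^{j-1})$ does not depend on $Y_j$, so the last term has mean zero. Summing over $j$ gives
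$$\lambda^{-1}\,\mathbb E[U_0(x)-U_n(x+V)]\ge0 .$$

Put $c_k=\log(1/\pi_k)$, and note that
$$\max_kz_k\le\tau\log\sum_ke^{z_k/\tau}\le\max_k(z_k+\tau c_k).$$
We combine this with (6) and with $\ell\le0$.

- For $\lambda=25$, we get $U_n(z)\ge\max_kz_k$ and $U_0(x)\le F_0(x+25c)\le\mathbb E_g\max_k(x_k+G_k+125c_k)$. This is the first inequality.
- For $\lambda=-25$, we get $U_n(z)\le\max_k(z_k+100c_k)$ and $U_0(x)\ge\mathbb E_g\max_k(x_k+G_k-25c_k)$. Replacing $x$ by $x+25c$ gives the second. ∎

## Appendix B: Details for Proofs

We use three standard results (Boucheron et al., 2013; Talagrand, 1995).

**Bousquet's inequality.** Consider a countable class of functions with $|f|\le1$ and $Pf^2\le\rho^2$, and let $W=\sup_f(P_n-P)f$. Then $W\le C(\mathbb EW+\rho^2+x/n)$ with probability at least $1-e^{-x}$.

**Self-bounding functions.** Let $W=\mathbb E_\sigma\sup_f\sum_i\sigma_if(X_i)$ or $W=\sup_f\sum_if(X_i)^2$, where $|f|\le1$. Then
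$$\Pr(W\le\mathbb EW-u)\le e^{-u^2/(2\mathbb EW)},\qquad \Pr(W\ge\mathbb EW+u)\le e^{-u^2/(2\mathbb EW+2u/3)}.$$

**Convex distance.** Suppose that each sample $S$ has a vector $a$ with $\|a\|_2\le v$ such that $f(S)-f(S')\le\sum_i|a_i|\mathbf 1\{X_i\ne X_i'\}$ for all $S'$. Then $\Pr(|f-\operatorname{med}f|>uv)\le4e^{-u^2/4}$.

### B.1 Proof of Lemma 2.3

Fixed factors in failure probabilities are absorbed by enlarging $C$. Let $\mathcal D$ be the set of differences $h-h'$ of $L^2(P)$ norm at most $\rho$. Put
$$Z=\sup_{f\in\mathcal D}P_nf^2,\qquad \hat R=\mathbb E_\sigma\sup_{f\in\mathcal D}\frac1n\sum_i\sigma_if(X_i).$$
Then $\mathbb E\hat R=\omega(\rho)$. Symmetrization and contraction give
$$\mathbb E\sup_{\mathcal D}|(P_n-P)f|\le2\omega(\rho),\qquad \mathbb EZ\le\rho^2+4\omega(\rho).$$
By the first two results above, each of
$$Z,\qquad\hat R,\qquad\sup_{\mathcal D}|(P_n-P)f|,\qquad\sup_{\mathcal D}\Big|\frac1n\sum_i\sigma_if(X_i)\Big|\tag{9}$$
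is at most $CB$ with probability at least $1-e^{-x}$.

**Part (i).** The third quantity in (9) bounds $|M-M_0|$.

Assign to each $h$ a net point $h_0$ within distance $\rho$, with $h_0=h$ on the net. Write $f=h-h_0$ and $\bar\sigma=n^{-1}\sum_i\sigma_i$. The term of $M^*$ at $h$ and the term of $M_1$ at $h_0$ differ by
$$\bar\sigma\,(P_nf-e_{h_0})-\frac1n\sum_i\sigma_if(X_i).$$
Here $|P_nf|\le\sqrt Z$. By Hoeffding's inequality, $|\bar\sigma|$ and $\max_{\mathcal H_0}|e_h|$ are at most $C\sqrt B$ with the required probability. Together with (9), this proves (i).

**Part (ii), upper bound on $\hat\Gamma$.** Suppose that a map $h\mapsto h_0$ takes at most $e^{L'}$ values and satisfies $\|h-h_0\|_n\le r$. Split $h-h'$ at $h_0$ and $h'_0$, and apply the finite-class maximal inequality to $h_0-h_0'$. For every $u>0$,
$$\hat\omega(u)\le2\,\mathbb E_\sigma\sup_h\frac1n\sum_i\sigma_i(h-h_0)(X_i)+2(u+2r)\sqrt{L'/n}.\tag{10}$$
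For the net $\mathcal H_0$ we may take $r=\sqrt Z$, and $\hat N(u)\le e^L$ for $u>\sqrt Z$. Letting $u\downarrow\sqrt Z$ gives $\hat\Gamma\le4Z+2\hat R+4L/n\le CB$.

**Part (ii), lower bound on $\hat\Gamma$.** Applying (10) to nearly optimal empirical nets gives
$$\hat\omega(u)\le2\hat\Gamma+2u\sqrt{\hat\Gamma}\qquad\text{for all }u>0.\tag{11}$$
Assume $\Gamma>0$, and now set $\rho^2=\Gamma/3$, redefining $\mathcal D$, $Z$ and $\hat R$ accordingly. By the definition of $\Gamma$, one of two cases occurs.

*Case 1: $\log N(\rho)\ge n\rho^2$.* There are $j=\lceil e^{n\rho^2/32}\rceil$ members of $\mathcal H$ with pairwise $L^2(P)$ distances above $\rho$. By the multiplicative Chernoff bound and a union bound, their empirical distances all exceed $\rho/\sqrt2$, except with probability $2e^{-n\rho^2/16}$. In that event $\hat N(u)\ge j$ for $u\le\rho/3$, so $\hat\Gamma\ge\rho^2/32$.

*Case 2: $\omega:=\omega(\rho)\ge\rho^2$.* Here $\mathbb EZ\le5\omega$. By the self-bounding inequalities, $\hat R\ge\omega/2$ and $Z\le10\omega$, except with probability $2e^{-n\rho^2/8}$. In that event (11) gives
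$$\omega/2\le\hat\omega(\sqrt{10\omega})\le2\hat\Gamma+2\sqrt{10\,\omega\hat\Gamma},$$
so $\hat\Gamma\ge\omega/200\ge\rho^2/200$.

In both cases $\Pr(\hat\Gamma<\Gamma/600)\le2e^{-n\Gamma/48}$. Either this is at most $e^{-x}$, or $\Gamma\le Cx/n$. ∎

### B.2 Proof of Lemma 2.4

Let $N=e^L$ and $Y_i=(\theta_h-h(X_i))_{h\in\mathcal H_0}$.

**Part (i).** Append to the $Y_i$ a zero coordinate with offset $nu$ and weight $1-t/2$. Give every other coordinate offset $0$ and weight $t/(2N)$. Put $b=250\log(2N/t)/n$. Since $-\log(1-t/2)\le t$, Lemma A.1 gives, for every $u$,
$$\mathbb E(M_0-u)_+\le\mathbb E(M_1+b-u)_++250\,t/n .$$
By (1), $A_{M_0}(t)\le A_{M_1}(t)+t(b+250/n)$. The reverse inequality follows in the same way.

**Part (ii).** Fix $S$. Let $\zeta(\sigma)$ attain the maximum in (1) for $M_1$, and let $k(\sigma)$ be a maximizing index in $M_1$. Then
$$\hat A(t)=\sum_ia_i,\qquad a_i=\frac1n\,\mathbb E_\sigma[\zeta\,\sigma_iY_{i,k(\sigma)}].$$

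Suppose that $S'$ agrees with $S$ on an index set $I$. Put $W=n^{-1}\max_k\sum_{i\in I}\sigma_iY_{ik}$. By Jensen's inequality over the signs outside $I$, the value of $\hat A(t)$ at $S'$ is at least $A_W(t)$. By (1), $A_W(t)\ge\mathbb E_\sigma[\zeta W]\ge\sum_{i\in I}a_i$. So the hypothesis of the convex distance inequality holds with the vector $a$.

It remains to bound $\|a\|_2$. For a unit vector $z$ and $\lambda>0$, apply Jensen's inequality under the density $\zeta/t\le1/t$:
$$\frac nt\sum_iz_ia_i\le\frac1\lambda\log\Big(\frac1t\sum_k\mathbb E_\sigma e^{\lambda\sum_iz_i\sigma_iY_{ik}}\Big)\le\frac{\log(N/t)}\lambda+\frac\lambda2 .$$
Therefore $\|a\|_2\le t\sqrt{2\log(N/t)}/n$. The convex distance inequality with $u=2\sqrt{\log(4/\eta)}$ gives (ii). ∎
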